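\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{a4wide,amssymb,amsmath,amsthm,enumerate}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\vt}{\vartheta}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\convd}{\xrightarrow{d}}
\newcommand{\convp}{\xrightarrow{p}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\title[Estimating the driving L\'evy process without a rate condition]{Parametric estimation of the L\'evy noise of multivariate CARMA processes without a rate condition on the sampling frequency}
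\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We estimate a parametric model for the L\'evy process driving a multivariate CARMA process with known coefficients, observed on a deterministic grid in $[0,N]$. Brockwell and Schlemm attained the limit law of a generalized method of moments (GMM) estimator based on the unobserved unit increments for equidistant grids with spacing $o(1/N)$. We remove this rate condition for smooth identifiable models whose moving average polynomial has full column rank on the imaginary axis. Our estimator differs from the infeasible one by $o_p(N^{-1/2})$ whenever an average mesh size tends to zero, however slowly. Under standard GMM conditions this covers characteristic function estimators and, if the model is differentiable in quadratic mean, moment functions that are merely measurable in the data. Moments of the L\'evy process, stationarity and the minimum-phase property are not required. Under a further differentiability condition, a variant attains the local asymptotic minimax bound for continuous observation of the L\'evy process. The mesh condition is sharp: for every stable CARMA model it is necessary already for the drift of a Brownian motion.
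\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
A multivariate continuous-time autoregressive moving average (MCARMA) process is the output $Y$ of a linear system whose input is a L\'evy process $L$. Formally,
\begin{equation}\label{eq-formal}
Y(t)=Q(\DD)P(\DD)^{-1}\DD L(t),\qquad \DD=\dd/\dd t,
\end{equation}
with matrix polynomials $P$ and $Q$; a rigorous definition follows in Section \ref{sec-cont}. The Gaussian model goes back to \cite{Doob}, the L\'evy-driven model to \cite{Brockwell}, and its multivariate version to \cite{MS}. Fitting it to data involves the coefficients of $P$ and $Q$ as well as the law of $L$. For the coefficients we refer to \cite{SS} and, for irregular sampling, to \cite{BFS,LPV}. Here they are known, and the law of $L$ depends on an unknown parameter $\vt$.

The benchmark is the GMM estimator $\check\vt_N$ computed from the true increments $L(n)-L(n-1)$, $1\le n\le N$, which we call the \emph{oracle}. Extending an idea from \cite{BDY}, Brockwell and Schlemm \cite{BS} reconstruct these increments from observations of $Y$ with spacing $h_N$ and insert them into the GMM criterion. Their main result, \cite[Theorem 6.5]{BS}, says that this reproduces the limit law of the oracle if $Nh_N\to0$. The number of observations must therefore grow faster than $N^2$. They also assume that the system is stable and minimum-phase, that the moment function has a bounded $k$th derivative in the data, and that $\E\|L(1)\|^{2k}<\infty$.

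In this paper we determine how dense the observations have to be. For sampling times $0=t_{N,0}<\dots<t_{N,J_N}=N$ with spacings $h_{N,j}=t_{N,j}-t_{N,j-1}$, define the \emph{average mesh size}
\begin{equation}\label{eq-mesh}
\bar h_N=\frac1N\sum_{j=1}^{J_N}h_{N,j}\min(h_{N,j},1).
\end{equation}
For an equidistant grid, $\bar h_N\to0$ just means $h_N\to0$. Suppose that the characteristic exponent of $L$ depends on $\vt$ in a smooth and identifiable way (Assumption \ref{as-family}), and that $Q$ has full column rank on the imaginary axis (Assumption \ref{as-Q}). Our main result, Theorem \ref{thm-GMM}, provides an estimator $\hat\vt_N$ such that
\[
\bar h_N\to0\quad\Longrightarrow\quad N^{1/2}(\hat\vt_N-\check\vt_N)\convp0 .
\]
Under standard conditions on the moment function (Assumption \ref{as-g}), it applies to characteristic function estimators, and to all GMM estimators if the law of $L(1)$ is differentiable in quadratic mean. It needs no moments of $L$, no continuity of the moment function in the data, and neither stability nor the minimum-phase property. Theorem \ref{thm-nec} shows that $\bar h_N\to0$ cannot be weakened for any stable system, whatever estimator is used. Theorem \ref{thm-eff} gives a second estimator whose asymptotic covariance is at most that of each of these oracles. For the Gamma model simulated in \cite{BS}, it lowers the asymptotic variances of scale and shape from about $10.20$ and $1.55$ to $4$ and $0$.

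Our estimator is not the one in \cite{BS}. We build finite filters that cancel the state of the system exactly, and we centre their empirical characteristic functions at their exact expectations under the model. The discretization bias then need not be $o(N^{-1/2})$; it is enough that it tends to zero together with its $\vt$-gradient. This uses smoothness of the model in $\vt$, which \cite{BS} does not assume, so families that are not smooth remain outside our theorem.

Recovery of the noise of CARMA processes has been studied further in \cite{BNPR,FF}, and invertibility of more general moving averages in \cite{Sauri}. The closest later work on estimation that we know of is \cite{MMU}. It treats unit-time residuals of scalar Markovian equations with estimated coefficients. It also requires $Nh_N\to0$, assumes moments of all orders, and discusses the difficulty of relaxing the rate condition. Estimators for moving averages at a fixed sampling interval, without equivalence to the oracle, are given in \cite{BPW,LP}. For directly observed L\'evy processes, the gain from high-frequency data is well known \cite{AJ,Masuda}.

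Several of our tools are classical. Testing a differential equation against smooth functions is the modulating function method \cite{Shinbrot}. Matching an auxiliary statistic to its exact behaviour under the model is the principle of indirect inference \cite{GMR}. Approaching efficiency by trigonometric moments is due to \cite{FM}, and characteristic functions were applied to non-minimum-phase systems in discrete time in \cite{GM}. We also use Le Cam's one-step method \cite[Section 5.7]{vdV} and a weak notion of score in the spirit of \cite{Huber}.

Our tuning sequences are deterministic and are defined by the grid, the coefficients and the model, but they come from diagonal arguments. We do not address their practical choice or the effect of estimating $P$ and $Q$.

\subsection{Outline of the paper}
Section \ref{sec-levy} introduces the parametric model and approximates influence functions by trigonometric polynomials. Section \ref{sec-cont} recovers smooth integrals of $L$ from a finite stretch of $Y$. Section \ref{sec-disc} discretizes this formula, with Proposition \ref{prop-ecf} as the outcome. In Section \ref{sec-GMM} we construct the estimators and prove the main results. Section \ref{sec-gamma} treats the Gamma process, and Appendix \ref{app} contains two technical proofs.

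\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, $\|\cdot\|_\infty$ for the supremum norm, and $\Id$ for an identity matrix. The symbols $\nabla$ and $\partial_v$ denote the derivative with respect to $\vt$ and the derivative in direction $v$. For complex random variables, $\Var U=\E|U-\E U|^2$. Symmetric matrices are ordered by positive semidefiniteness. The integer $N$ is the length of the observation period.

\section{Parametric families of L\'evy processes}\label{sec-levy}
\subsection{Characteristic functionals}
Let $\Theta\subset\R^r$ be open. Fix non-empty compact sets $\Theta_k\subset\operatorname{int}\Theta_{k+1}$ with union $\Theta$. Under $\Pb_\vt$, let $L$ be a two-sided $\R^m$-valued L\'evy process with characteristic exponent $\psi_\vt$, so that $\E_\vt\ee^{\ii\langle u,L(1)\rangle}=\ee^{\psi_\vt(u)}$.

\begin{assumption}\label{as-family}
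The derivative $\nabla\psi_\vt(u)$ exists and is continuous on $\Theta\times\R^m$. The map $\vt\mapsto\psi_\vt$ is injective, and $\partial_v\psi_\vt\not\equiv0$ for all $\vt\in\Theta$ and $v\neq0$.
\end{assumption}

It follows that $\psi_\vt(u)$ is jointly continuous too. The assumption can usually be read off the L\'evy--Khintchine formula. It also holds if $L(1)$ has densities $p_\vt$ such that $\vt\mapsto p_\vt^{1/2}$ is injective and continuously differentiable in $L^2$, with non-singular Fisher information. Indeed, $\nabla\ee^{\psi_\vt}$ is then the Fourier transform of $2p_\vt^{1/2}\nabla p_\vt^{1/2}$, which is continuous in $\vt$ with values in $L^1$.

For $f:\R\to\R^m$ with bounded variation and compact support, put
\[
I_n(f)=\int f(t-n+1)^T\dd L(t),\qquad I(f)=I_1(f).
\]
These integrals can be defined pathwise through integration by parts. By \cite[Proposition 2.6]{RR} and differentiation under the integral,
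\begin{equation}\label{eq-Phi}
\Phi_\vt(f):=\E_\vt\ee^{\ii I_n(f)}=\exp\int\psi_\vt(f(t))\dd t,\qquad
\nabla\Phi_\vt(f)=\Phi_\vt(f)\int\nabla\psi_\vt(f(t))\dd t .
\end{equation}
For a compact set $K\subset\Theta$ we compare two integrands by
\[
d_K(f,f')=\sup_{\vt\in K}\Big\{\big(\E_\vt|\ee^{\ii I(f)}-\ee^{\ii I(f')}|^2\big)^{1/2}+\|\nabla\Phi_\vt(f)-\nabla\Phi_\vt(f')\|\Big\}.
\]
Let $\mathcal B_c$ be the set of integrands $f$ such that $\|f\|_\infty\le c$ and $\{f\ne0\}$ has Lebesgue measure at most $c$. The diameter of the support is not restricted.

\begin{lemma}\label{lem-cont}
Under Assumption \ref{as-family}, $d_K$ is bounded on $\mathcal B_c\times\mathcal B_c$, and $d_K(f,f')\to0$ uniformly on this set as $\|f-f'\|_{L^1}\to0$.
\end{lemma}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\subsection{Scores and influence functions}
The path segments $\xi_n=(L(n-1+t)-L(n-1))_{0\le t\le1}$ are i.i.d. Let $\mathcal H_\vt$ be the Hilbert space of real functions of $\xi_1$ with mean zero and finite variance under $\Pb_\vt$. Let $\mathcal W=\{w_1,w_2,\dots\}$ be the set of step functions $(0,1]\to\mathbb Q^m$ with rational break points, extended by zero to $\R$. Define
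\[
F_l=F_l(\xi_1)=\big(\cos I(w_j),\sin I(w_j)\big)_{j\le l}\in\R^{2l},\qquad \mu_l(\vt)=\E_\vt F_l,\qquad D_l(\vt)=\nabla\mu_l(\vt)\in\R^{2l\times r}.
\]

\begin{definition}
An element $S_v\in\mathcal H_\vt$ is a \emph{score} for the direction $v\in\R^r$ at $\vt$ if
\begin{equation}\label{eq-score}
\partial_v\Phi_\vt(w)=\E_\vt\big[S_v\ee^{\ii I(w)}\big]\quad\text{for all }w\in\mathcal W.
\end{equation}
The linear space of directions that have a score is denoted by $V_\vt$. The set of \emph{influence functions} is
\[
\mathcal J_\vt=\{\phi\in\mathcal H_\vt^r:\ \E_\vt[\phi S_v]=v\text{ for all }v\in V_\vt\}.
\]
\end{definition}

Scores are unique. Indeed, suppose $S$ is orthogonal to all $\ee^{\ii I(w)}$. Uniqueness of Fourier transforms gives $\E_\vt[S\mid L(j/n!),1\le j\le n!]=0$ for every $n$, and martingale convergence gives $S=0$. Thus $v\mapsto S_v$ is linear, and it is injective by Assumption \ref{as-family}. Choose a basis $v_1,\dots,v_\nu$ of $V_\vt$ whose scores are orthonormal. The orthogonal projection of $\mathcal H_\vt^r$ onto the closed affine subspace $\mathcal J_\vt$ is
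\[
\Pi_\vt\phi=\phi+\sum_{j\le\nu}\big(v_j-\E_\vt[\phi S_{v_j}]\big)S_{v_j}.
\]
Put $\phi^*_\vt=\Pi_\vt0=\sum_jv_jS_{v_j}$ and $\Sigma^*(\vt)=\Cov_\vt\phi^*_\vt=\sum_jv_jv_j^T$, with empty sums equal to zero. If $\phi\in\mathcal J_\vt$, then $\phi-\phi_\vt^*$ is orthogonal to all scores, so
\begin{equation}\label{eq-pyth}
\Cov_\vt\phi=\Sigma^*(\vt)+\Cov_\vt(\phi-\phi^*_\vt),\qquad\phi\in\mathcal J_\vt .
\end{equation}

\begin{lemma}\label{lem-trig}
Let Assumption \ref{as-family} hold.
\begin{enumerate}[i)]
\item If $K\subset\Theta$ is compact and $l$ is large enough, then $\mu_l$ is injective on $K$ and $D_l$ has rank $r$ on $K$.
\item For each $\vt$, the functions $M(F_l-\mu_l(\vt))$ with $l\ge1$, $M\in\R^{r\times2l}$ and $MD_l(\vt)=\Id$ form a dense subset of $\mathcal J_\vt$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) Since $\mathcal W$ contains the rational constants on $(0,1]$, Assumption \ref{as-family} shows that $\bigcap_l\ker D_l(\vt)=\{0\}$ and that the $\mu_l$ separate points. The increasing open sets $\{\operatorname{rank}D_l=r\}$ therefore cover $K$, and one of them contains $K$. The corresponding $\mu_l$ is injective near each point of $K$. By compactness it separates all pairs of distinct points of $K$ at distance less than some $\delta>0$. The pairs at distance at least $\delta$ form a compact set. It is covered by the increasing open sets $\{(\vt,\vt'):\mu_l(\vt)\ne\mu_l(\vt')\}$, and hence by one of them.

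ii) We suppress $\vt$. Equation \eqref{eq-score} says that $\E[F_lS_v]=D_lv$ for all $l$, so the stated functions belong to $\mathcal J_\vt$. Consider the linear space
\[
\mathcal G=\big\{\big(a^T(F_l-\mu_l),\,D_l^Ta\big):l\ge1,\ a\in\R^{2l}\big\}\subset\mathcal H_\vt\times\R^r .
\]
By \eqref{eq-score}, $\mathcal G^\perp=\{(S_v,-v):v\in V_\vt\}$. Let $\phi\in\mathcal J_\vt$, with components $\phi^i$, and let $e_i$ be the $i$th unit vector. Then $(\phi^i,e_i)$ is orthogonal to $\mathcal G^\perp$ and so lies in the closure of $\mathcal G$. Hence there are integers $l(j)$ and matrices $M_j$ with $M_j(F_{l(j)}-\mu_{l(j)})\to\phi$ in $L^2$ and $M_jD_{l(j)}\to\Id$. Replacing $M_j$ by $(M_jD_{l(j)})^{-1}M_j$ for large $j$ completes the proof.
\end{proof}

\section{Recovery of smooth integrals from continuous-time observations}\label{sec-cont}
Let $0\le q<p$. Let $P(z)=z^p\Id+A_1z^{p-1}+\dots+A_p$ and $Q(z)=B_0+\dots+B_qz^q$ have real $m\times m$ and $d\times m$ coefficients, respectively. We interpret \eqref{eq-formal} through the controller canonical form of \cite[Theorem 3.2]{BS}:
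\begin{equation}\label{eq-Y}
Y(t)=CX(t),\qquad X(t)=\ee^{\A t}X(0)+\int_0^t\ee^{\A(t-s)}E\,\dd L(s),\qquad t\ge0,
\end{equation}
where
\[
\A=\begin{pmatrix}0&\Id&&\\&\ddots&\ddots&\\&&0&\Id\\-A_p&\cdots&-A_2&-A_1\end{pmatrix},\qquad
E=\begin{pmatrix}0\\\vdots\\0\\\Id\end{pmatrix},\qquad C=(B_0,\dots,B_q,0,\dots,0).
\]
One has $C(z\Id-\A)^{-1}E=Q(z)P(z)^{-1}$. Also, $(E,\A E,\dots,\A^{p-1}E)$ is invertible, being block anti-triangular with identity blocks on the anti-diagonal. The initial state $X(0)$ is an arbitrary random vector, so the stationary solution is included when it exists.

\begin{assumption}\label{as-Q}
The matrix $Q(\ii\omega)$ has rank $m$ for every $\omega\in\R$.
\end{assumption}

This is weaker than \cite[Assumption 2]{BS}, which implies rank $m$ on the whole closed right half-plane. We put no condition on $P$.

\begin{lemma}\label{lem-filter}
Let Assumption \ref{as-Q} hold, and let $w\in\mathcal W$ and $\epsilon>0$. There are an integer $R\ge2$ and smooth functions $\rho:\R\to\R^d$ and $\tilde w:\R\to\R^m$, compactly supported in $(-R,R+1)$, with the following properties.
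\begin{enumerate}[i)]
\item The function $\tilde w$ vanishes outside $[-R,-R+1]\cup[0,1]\cup[R,R+1]$, and $\|\tilde w\|_\infty\le\|w\|_\infty+1$, $\|\tilde w-w\|_{L^1}\le\epsilon$.
\item For all $s\in\R$,
\begin{equation}\label{eq-filter}
\int_s^\infty E^T\ee^{\A^T(t-s)}C^T\rho(t)\dd t=\tilde w(s),\qquad\text{and}\qquad\int_\R\ee^{\A^Tt}C^T\rho(t)\dd t=0 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Define the polynomials
\[
\sigma(z)=\det\big(Q(-z)^TQ(z)\big),\qquad\Lambda(z)=P(z)\operatorname{adj}\big(Q(-z)^TQ(z)\big)Q(-z)^T .
\]
Then $\Lambda QP^{-1}=\sigma\Id$, and $\sigma$ is positive on the imaginary axis by Assumption \ref{as-Q}. Choose a smooth $w^0$ with compact support in $(0,1)$ such that $\|w^0\|_\infty\le\|w\|_\infty$ and $\|w^0-w\|_{L^1}\le\epsilon/2$. Division of Fourier transforms gives an $\R^m$-valued Schwartz function $\chi^0$ with $\sigma(-\DD)\chi^0=w^0$.

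Let $\zeta_R$ be smooth, compactly supported in $(-R,R+1)$ and equal to one on $[-R+1,R]$, with each derivative bounded uniformly in $R$. Put
\[
\chi=\zeta_R\chi^0,\qquad\tilde w=\sigma(-\DD)\chi,\qquad\rho=\Lambda(-\DD)^T\chi .
\]
On $[-R+1,R]$ we have $\tilde w=w^0$. The supremum of $\|\tilde w\|$ over the two remaining unit intervals tends to zero as $R\to\infty$. This gives i) for large $R$.

For ii), let $x(s)=\int_s^\infty\ee^{\A^T(t-s)}C^T\rho(t)\dd t$, and write $\hat f(z)=\int\ee^{zs}f(s)\dd s$. If $\operatorname{Re}z$ is large, Fubini's theorem and integration by parts yield
\[
E^T\hat x(z)=E^T(z\Id-\A^T)^{-1}C^T\Lambda(z)^T\hat\chi(z)=\sigma(z)\hat\chi(z).
\]
The right side is the transform of $\tilde w$, so $E^Tx=\tilde w$. Let $x_0$ be the second integral in \eqref{eq-filter}. For $s\le-R$ we get $E^T\ee^{-\A^Ts}x_0=\tilde w(s)=0$. By analyticity, $x_0$ is orthogonal to the columns of every $\A^jE$, and therefore $x_0=0$.
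\end{proof}

By \eqref{eq-Y}, the identities \eqref{eq-filter} express that $\int\rho(t)^TY(n-1+t)\dd t=I_n(\tilde w)$ for $n>R$, whatever the initial state. The support of $\tilde w$ lies in three unit intervals however large $R$ is. This will allow us to work without moments of $L$.

\section{Approximate recovery from discrete-time observations}\label{sec-disc}
\subsection{Approximation of the filter}
A Riemann sum for the last integral would not cancel the state exactly. We restore the cancellation by a least squares correction.

Fix $R,\rho,\tilde w$ as in Lemma \ref{lem-filter}, and let $U=[-R,R+1]$. Given points $-R=\tau_0<\tau_1<\dots<\tau_J\le R+1$, $J\ge0$, put $\delta_j=\tau_j-\tau_{j-1}$ and $\eta=\max(\delta_1,\dots,\delta_J,R+1-\tau_J)$. Let $\beta\in\R^{pm}$ minimize $\sum_{j=1}^J\delta_j\|\rho(\tau_j)-C\ee^{\A\tau_j}\beta\|^2$, and define
\begin{equation}\label{eq-weights}
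a_j=\delta_j\big(\rho(\tau_j)-C\ee^{\A\tau_j}\beta\big),\qquad
\kappa(s)=\sum_{j\ge1:\ \tau_j\ge s}E^T\ee^{\A^T(\tau_j-s)}C^Ta_j .
\end{equation}
The weights do not depend on the choice of minimizer. The normal equations read
\begin{equation}\label{eq-normal}
\sum_{j=1}^J\ee^{\A^T\tau_j}C^Ta_j=0 .
\end{equation}
Hence $\kappa$ vanishes outside $(\tau_1,\tau_J]$, and it vanishes identically if $J=0$.

\begin{lemma}\label{lem-disc}
There is a constant $c$, independent of the points $\tau_j$, such that $\|\kappa-\tilde w\|_\infty\le c\eta$.
\end{lemma}
\begin{proof}
For a function $f$ with total variation $\operatorname{TV}(f)$ on $U$,
\begin{equation}\label{eq-riemann}
\Big\|\sum_j\delta_jf(\tau_j)-\int_Uf\Big\|\le\eta\big(\operatorname{TV}(f)+\|f\|_\infty\big).
\end{equation}
We may take $\beta$ in the orthogonal complement $\mathcal O$ of $\{x:C\ee^{\A t}x=0\text{ for all }t\in U\}$. On $\mathcal O$ the matrix $\Gamma=\int_U\ee^{\A^Tt}C^TC\ee^{\A t}\dd t$ is positive definite. By \eqref{eq-riemann} and the second identity in \eqref{eq-filter}, equation \eqref{eq-normal} has the form $(\Gamma+O(\eta))\beta=O(\eta)$. Taking the inner product with $\beta$ gives $\beta=O(\eta)$ for $\eta$ below some $\eta_0>0$. So $\beta$ contributes $O(\eta)$ to $\kappa(s)$, uniformly in $s\in U$.

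The rest of $\kappa(s)$ is the Riemann sum of $t\mapsto1_{\{t\ge s\}}E^T\ee^{\A^T(t-s)}C^T\rho(t)$. This function has integral $\tilde w(s)$, and its supremum and variation are bounded uniformly in $s\in U$. Thus \eqref{eq-riemann} proves the claim for $\eta<\eta_0$.

For $\eta\ge\eta_0$ it suffices to bound $\kappa$. Comparison with $\beta=0$ and the Cauchy--Schwarz inequality give $\sum_j\|a_j\|\le(2R+1)\|\rho\|_\infty$, which does this.
\end{proof}

\subsection{Approximation of empirical characteristic functionals}
For $1\le n\le N$, apply \eqref{eq-weights} to those points $t_{N,j}-n+1$ that lie in $(-R,R+1]$. Call the resulting kernel $\kappa_{N,n}$, and put $Z_{N,n}=\sum_ja_j^TY(n-1+\tau_j)$. This is a linear function of the observations. By \eqref{eq-Y} and \eqref{eq-normal},
\begin{equation}\label{eq-Z}
Z_{N,n}=I_n(\kappa_{N,n}).
\end{equation}
In particular, $Z_{N,n}$ is a function of $\xi_1,\dots,\xi_N$ alone. Define
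\[
\widehat\Phi_N(w)=\frac1N\sum_{n=1}^N\ee^{\ii Z_{N,n}},\qquad
\Phi_{N,\vt}(w)=\E_\vt\widehat\Phi_N(w)=\frac1N\sum_{n=1}^N\exp\int\psi_\vt(\kappa_{N,n}(t))\dd t .
\]

\begin{proposition}\label{prop-ecf}
Let Assumptions \ref{as-family} and \ref{as-Q} hold, let $\bar h_N\to0$, and let $w\in\mathcal W$. The triple $(R,\rho,\tilde w)$ can be chosen, depending on $N$ but not on the data or the true parameter, such that for every compact $K\subset\Theta$ the quantity
\begin{multline*}
e_N(K)=\sup_{\vt\in K}\bigg\{|\Phi_{N,\vt}(w)-\Phi_\vt(w)|+\|\nabla\Phi_{N,\vt}(w)-\nabla\Phi_\vt(w)\|\\
+\Big[N\Var_\vt\Big(\widehat\Phi_N(w)-\frac1N\sum_{n=1}^N\ee^{\ii I_n(w)}\Big)\Big]^{1/2}\bigg\}
\end{multline*}
tends to zero.
\end{proposition}
\begin{proof}
First keep the triple fixed. Suppose that each of the variables $T_1,\dots,T_N$ is uncorrelated with all but at most $b$ of them, itself included. Then $\Var\sum T_n\le b\sum\E|T_n|^2$. The variable $\ee^{\ii I_n(\tilde w)}-\ee^{\ii I_n(w)}$ is a function of $\xi_{n-R},\xi_n,\xi_{n+R}$, so here $b=5$. The variable $\ee^{\ii Z_{N,n}}-\ee^{\ii I_n(\tilde w)}$ is a function of $\xi_{n-R},\dots,\xi_{n+R}$, so here $b=4R+1$. Consequently
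\begin{equation}\label{eq-eN}
e_N(K)\le(1+\sqrt5)\,d_K(w,\tilde w)+(1+\sqrt{4R+1})\Big[\frac1N\sum_{n=1}^Nd_K(\kappa_{N,n},\tilde w)^2\Big]^{1/2}.
\end{equation}

Put $\eta_N=\bar h_N^{1/3}\le1$. Call $n$ good if the window $[n-1-R,n+R]$ lies in $[0,N]$ and meets no sampling interval longer than $\eta_N$. An interval of length $h>\eta_N$ meets at most $h+2R+2\le(2R+3)h/\eta_N$ windows. By \eqref{eq-mesh}, such intervals have total length at most $N\bar h_N/\eta_N$. The proportion of indices that are not good is therefore at most $2R/N+(2R+3)\eta_N$, which tends to zero.

By Lemma \ref{lem-disc}, $\tilde w$ and all $\kappa_{N,n}$ lie in one set $\mathcal B_c$, and $\|\kappa_{N,n}-\tilde w\|_{L^1}=O(\eta_N)$ uniformly over good $n$. Lemma \ref{lem-cont} now shows that the second term in \eqref{eq-eN} tends to zero.

Finally we vary the triple. The functions $w$ and $\tilde w$ of Lemma \ref{lem-filter} lie in $\mathcal B_c$ with $c=\max(3,\|w\|_\infty+1)$, for every $\epsilon$. So for each $i\ge1$, Lemma \ref{lem-cont} provides a triple with $d_{\Theta_i}(w,\tilde w)\le1/i$. For this triple, $e_N(\Theta_i)\le4/i$ for all large $N$. At horizon $N$, use the triple with the largest index $i\le N$ for which this inequality holds, or $i=1$ if there is none. These indices tend to infinity, and the claim follows.
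\end{proof}

From now on $\widehat\Phi_N(w)$ and $\Phi_{N,\vt}(w)$ refer to this choice.

\section{Generalized method of moments estimation without a rate condition}\label{sec-GMM}
\subsection{Estimators with a prescribed influence function}
A \emph{target} is a family $\phi_\vt\in\mathcal H_\vt^r$, $\vt\in\Theta$, such that $\vt\mapsto\E_\vt[\phi_\vt\ee^{\ii I(w)}]$ is continuous for every $w\in\mathcal W$. We attach an estimator to each target.

For $k\ge1$, choose $l_k\ge k$ such that Lemma \ref{lem-trig} i) holds on $\Theta_k$, and abbreviate $F_{l_k},\mu_{l_k},D_{l_k}$ to $F,\mu,D$. For $\vt\in\Theta_k$, let $M_k(\vt)$ minimize
\begin{equation}\label{eq-ridge}
\E_\vt\|M(F-\mu(\vt))-\phi_\vt\|^2+k^{-1}\|M\|^2\qquad\text{subject to }MD(\vt)=\Id .
\end{equation}
With $H=(\Cov_\vt F+k^{-1}\Id)^{-1}$ and $B=\E_\vt[\phi_\vt F^T]$, the solution is
\[
M_k=BH+(\Id-BHD)(D^THD)^{-1}D^TH ,
\]
which is continuous on $\Theta_k$. Let $\widehat F_N$ be the vector of real and imaginary parts of $\widehat\Phi_N(w_j)$, $j\le l_k$, and let $m_N(\vt)=\E_\vt\widehat F_N$. Take a measurable minimizer $\tilde\vt_{N,k}$ of $\|\widehat F_N-m_N(\cdot)\|$ over $\Theta_k$, and set
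\begin{equation}\label{eq-est}
\hat\vt_{N,k}=\tilde\vt_{N,k}+M_k(\tilde\vt_{N,k})\big(\widehat F_N-m_N(\tilde\vt_{N,k})\big).
\end{equation}

\begin{theorem}\label{thm-target}
Let Assumptions \ref{as-family} and \ref{as-Q} hold, let $\bar h_N\to0$, and let $(\phi_\vt)$ be a target. There is a deterministic sequence $k_N\to\infty$ such that, for every $\vt_0\in\Theta$ and every initial state, $\hat\vt_N=\hat\vt_{N,k_N}$ satisfies
\[
N^{1/2}(\hat\vt_N-\vt_0)=N^{-1/2}\sum_{n=1}^N(\Pi_{\vt_0}\phi_{\vt_0})(\xi_n)+o_p(1)\qquad\text{under }\Pb_{\vt_0}.
\]
\end{theorem}
\begin{proof}
There are four steps. In the first two, $k$ is fixed, we write $\tilde\vt=\tilde\vt_{N,k}$, and the symbols $o_p$ and $O_p$ refer to $\Pb_\vt$ and hold uniformly in $\vt\in\Theta_k$.

\paragraph*{\bf Step 1}
We show that $\tilde\vt-\vt=O_p(N^{-1/2})$. By Proposition \ref{prop-ecf}, $m_N\to\mu$ and $\nabla m_N\to D$ locally uniformly on $\Theta$, and
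\begin{equation}\label{eq-lin}
N^{1/2}\big(\widehat F_N-m_N(\vt)\big)=N^{-1/2}\sum_{n=1}^N\big(F(\xi_n)-\mu(\vt)\big)+o_p(1)=O_p(1).
\end{equation}
There is a $c>0$ such that, for all large $N$,
\[
\|m_N(\vt')-m_N(\vt)\|\ge c\|\vt'-\vt\|,\qquad\vt,\vt'\in\Theta_k .
\]
Otherwise, along a subsequence, there would be convergent points $\vt_N\ne\vt_N'$ in $\Theta_k$ for which the ratio of the two norms tends to zero. Distinct limits contradict the injectivity of $\mu$. If the limits coincide, any limit point of $(\vt'_N-\vt_N)/\|\vt'_N-\vt_N\|$ lies in the kernel of $D$ at the common limit, which contradicts $\operatorname{rank}D=r$.

The definition of $\tilde\vt$ now gives $c\|\tilde\vt-\vt\|\le2\|\widehat F_N-m_N(\vt)\|$, and \eqref{eq-lin} proves the claim.

\paragraph*{\bf Step 2}
With probability tending to one, the segment from $\vt$ to $\tilde\vt$ lies in $\Theta_{k+1}$. Hence
\[
m_N(\tilde\vt)-m_N(\vt)=(D(\vt)+o_p(1))(\tilde\vt-\vt),\qquad M_k(\tilde\vt)=M_k(\vt)+o_p(1).
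\]
Substitution into \eqref{eq-est} yields
\[
\hat\vt_{N,k}-\vt=\big[\Id-M_k(\vt)D(\vt)+o_p(1)\big](\tilde\vt-\vt)+\big[M_k(\vt)+o_p(1)\big]\big(\widehat F_N-m_N(\vt)\big).
\]
Write $\phi_{k,\vt}=M_k(\vt)(F-\mu(\vt))$. Since $M_kD=\Id$, Step 1 and \eqref{eq-lin} show that, as $N\to\infty$,
\[
\epsilon_{N,k}:=\sup_{\vt\in\Theta_k}\E_\vt\min\Big(1,\Big\|N^{1/2}(\hat\vt_{N,k}-\vt)-N^{-1/2}\sum_{n=1}^N\phi_{k,\vt}(\xi_n)\Big\|\Big)\to0 .
\]
By \eqref{eq-Z}, the numbers $\epsilon_{N,k}$ do not depend on the initial state.

\paragraph*{\bf Step 3}
Fix $\vt$. We show that $\phi_{k,\vt}\to\Pi_\vt\phi_\vt$ in $L^2(\Pb_\vt)$. Let $\phi'=M'(F_l-\mu_l(\vt))$ with $M'D_l(\vt)=\Id$. For large $k$, the matrix $M'$ padded with zeros is admissible in \eqref{eq-ridge}. Thus
\[
\E_\vt\|\phi_{k,\vt}-\phi_\vt\|^2\le\E_\vt\|\phi'-\phi_\vt\|^2+k^{-1}\|M'\|^2 .
\]
By Lemma \ref{lem-trig} ii), the upper limit of the left side is at most $\E_\vt\|\Pi_\vt\phi_\vt-\phi_\vt\|^2$. Since $\phi_{k,\vt}\in\mathcal J_\vt$, Pythagoras' theorem gives
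\[
\E_\vt\|\phi_{k,\vt}-\Pi_\vt\phi_\vt\|^2=\E_\vt\|\phi_{k,\vt}-\phi_\vt\|^2-\E_\vt\|\Pi_\vt\phi_\vt-\phi_\vt\|^2\to0 .
\]

\paragraph*{\bf Step 4}
Let $k_N$ be the largest $k\le N$ with $\epsilon_{N,k}\le1/k$, or $1$ if there is none. By Step 2, $k_N\to\infty$ and $\epsilon_{N,k_N}\to0$. Every $\vt_0$ eventually belongs to $\Theta_{k_N}$, so the asserted expansion holds with $\phi_{k_N,\vt_0}$ in place of $\Pi_{\vt_0}\phi_{\vt_0}$. The difference of the two normalized sums has centred i.i.d.\ terms. Its second moment is $\E_{\vt_0}\|\phi_{k_N,\vt_0}-\Pi_{\vt_0}\phi_{\vt_0}\|^2$, which tends to zero by Step 3.
\end{proof}

\subsection{Equivalence to the estimator based on the true increments}
Let $g:\R^m\times\Theta\to\R^{r'}$ be a moment function and $W:\Theta\to\R^{r'\times r'}$ a limiting weight.

\begin{assumption}\label{as-g}
The function $g(x,\vt)$ is measurable in $x$ and continuously differentiable in $\vt$. Moreover:
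\begin{enumerate}[i)]
\item $\E_\vt g(L(1),\vt)=0$ for all $\vt$, and $\Omega(\vt)=\Cov_\vt g(L(1),\vt)$ is locally bounded.
\item For each $\vt$, the variables $\|g(L(1),\vt')\|^2+\|\nabla g(L(1),\vt')\|$, with $\vt'$ in a neighbourhood of $\vt$, have a common $\Pb_\vt$-integrable bound.
\item $G(\vt)=-\E_\vt[\nabla g(L(1),\vt)]$ is continuous with rank $r$, and $W(\vt)$ is continuous and positive definite.
\end{enumerate}
\end{assumption}

With all matrices evaluated at $\vt$, put
\begin{align*}
\phi^g_\vt&=(G^TWG)^{-1}G^TW\,g(L(1),\vt),\\
\Sigma(\vt)&=\Cov_\vt\phi_\vt^g=(G^TWG)^{-1}G^TW\Omega WG(G^TWG)^{-1}.
\end{align*}
This is the covariance matrix of \cite[Theorem 6.5]{BS}.

The oracle $\check\vt_N$ minimizes $\bar g_N(\vt)^TW_N\bar g_N(\vt)$ over a compact neighbourhood of the true value $\vt_0$. Here $\bar g_N(\vt)=N^{-1}\sum_{n\le N}g(L(n)-L(n-1),\vt)$, and the positive definite weights satisfy $W_N\convp W(\vt_0)$. It is consistent under the usual identification and domination conditions \cite[Theorem 2.6]{NM}. If it is consistent and Assumption \ref{as-g} holds, then
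\begin{equation}\label{eq-oracle}
N^{1/2}(\check\vt_N-\vt_0)=N^{-1/2}\sum_{n=1}^N\phi^g_{\vt_0}(\xi_n)+o_p(1);
\end{equation}
see \cite[Theorems 3.2 and 3.4 and their proofs]{NM}.

Recall that a family with densities $p_\vt$ relative to a $\sigma$-finite measure is \emph{differentiable in quadratic mean} if $\vt\mapsto p_\vt^{1/2}$ is differentiable in $L^2$, with derivative of the form $\frac12\dot\ell_\vt p_\vt^{1/2}$. The following is our main result.

\begin{theorem}\label{thm-GMM}
Let Assumptions \ref{as-family}, \ref{as-Q} and \ref{as-g} hold, and let $\bar h_N\to0$. Suppose that at least one of the following holds:
\begin{enumerate}[a)]
\item the law of $L(1)$ is differentiable in quadratic mean at every $\vt\in\Theta$;
\item $g(x,\vt)=f(x)-\E_\vt f(L(1))$, where each component of $f$ has the form $\cos\langle u,x\rangle$ or $\sin\langle u,x\rangle$ with some $u\in\R^m$.
\end{enumerate}
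Then $(\phi^g_\vt)$ is a target. For every $\vt_0\in\Theta$ and every initial state, the associated estimator satisfies
\[
N^{1/2}(\hat\vt_N-\vt_0)\convd\mathcal N(0,\Sigma(\vt_0))\qquad\text{under }\Pb_{\vt_0}.
\]
If the oracle is consistent, then also $N^{1/2}(\hat\vt_N-\check\vt_N)\convp0$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem-identity} in the appendix, $(\phi^g_\vt)$ is a target and $\E_\vt[g(L(1),\vt)S_v]=G(\vt)v$ for $v\in V_\vt$. Therefore $\E_\vt[\phi^g_\vt S_v]=v$, that is, $\phi^g_\vt\in\mathcal J_\vt$ and $\Pi_\vt\phi^g_\vt=\phi^g_\vt$. Theorem \ref{thm-target} shows that $\hat\vt_N$ has the expansion on the right side of \eqref{eq-oracle}. Both claims follow, the first by the central limit theorem.
\end{proof}

\subsection{Optimality of the covariance and of the sampling condition}
The observations also contain information about $L$ between integer times. The target $\phi_\vt=0$ makes use of it.

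\begin{theorem}\label{thm-eff}
Let Assumptions \ref{as-family} and \ref{as-Q} hold, let $\bar h_N\to0$, and let $\hat\vt^*_N$ be the estimator associated with the target $0$.
\begin{enumerate}[i)]
\item For every $\vt_0\in\Theta$, $N^{1/2}(\hat\vt_N^*-\vt_0)\convd\mathcal N(0,\Sigma^*(\vt_0))$ under $\Pb_{\vt_0}$. For all $g$ and $W$ covered by Theorem \ref{thm-GMM}, $\Sigma^*(\vt_0)\le\Sigma(\vt_0)$, with equality only if $\phi^g_{\vt_0}=\phi^*_{\vt_0}$ almost surely.
\item Let $\nu=\dim V_{\vt_0}\ge1$. Suppose that $t\mapsto\vt(t)$ maps a neighbourhood of $0\in\R^\nu$ into $\Theta$, that $\vt(0)=\vt_0$, and that its derivative at $0$ exists and has range $V_{\vt_0}$. Suppose also that the law of $\xi_1$ under $\Pb_{\vt(t)}$ is differentiable in quadratic mean at $t=0$. Write $\vt_{N,t}=\vt(N^{-1/2}t)$. Let $\lambda\ge0$ be a bounded continuous loss function with symmetric convex sublevel sets. Then all estimators $T_N$ based on $(L(s))_{0\le s\le N}$ satisfy
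\[
\sup_{\mathcal T\subset\R^\nu\text{ finite}}\liminf_{N\to\infty}\max_{t\in\mathcal T}\E_{\vt_{N,t}}\lambda\big(N^{1/2}(T_N-\vt_{N,t})\big)\ge\int\lambda\,\dd\mathcal N(0,\Sigma^*(\vt_0)),
\]
and $\hat\vt_N^*$ attains equality.
\end{enumerate}
\end{theorem}
\begin{proof}
Part i) follows from Theorem \ref{thm-target}, from \eqref{eq-pyth}, and from $\phi^g_{\vt_0}\in\mathcal J_{\vt_0}$.

For ii), a linear change of $t$ lets us assume that the derivative of $\vt(t)$ at $0$ is the matrix $(v_1,\dots,v_\nu)$. Under differentiability in quadratic mean, the derivative of the expectation of a bounded function is its covariance with the classical score. Applied to $\ee^{\ii I(w)}$, this identifies the classical score with $(S_{v_1},\dots,S_{v_\nu})$. The Fisher information for $t$ is thus $\Id$, and the efficient influence function for $\vt(t)$ is $\phi^*_{\vt_0}$. The inequality is now the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV} for the i.i.d.\ sample $\xi_1,\dots,\xi_N$.

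By \eqref{eq-Z}, $\hat\vt^*_N$ is a function of this sample. Theorem \ref{thm-target} and Le Cam's third lemma show that $N^{1/2}(\hat\vt^*_N-\vt_{N,t})$ has the limit law $\mathcal N(0,\Sigma^*(\vt_0))$ under $\Pb_{\vt_{N,t}}$ for each $t$; see \cite[Lemma 8.14]{vdV}. This gives equality.
\end{proof}

To see that the sampling condition is sharp, let $L(t)-\vt te$ be a standard Brownian motion in $\R^m$, where $e$ is a fixed unit vector and $\vt\in\R$. Take $g(x,\vt)=\langle e,x\rangle-\vt$ and $W=1$. Assumptions \ref{as-family} and \ref{as-g} and condition a) hold, and $\Sigma=1$.

\begin{theorem}\label{thm-nec}
Consider this Brownian model, and let $\det P(0)\ne0$. Assume either that $X(0)=0$, or that all zeros of $\det P$ have negative real parts and $X$ is the stationary solution. Suppose that estimators $T_N$ based on $(Y(t_{N,j}))_j$ satisfy $N^{1/2}(T_N-\vt)\convd\mathcal N(0,1)$ under $\Pb_\vt$ for every $\vt\in\R$. Then $\bar h_N\to0$.
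\end{theorem}
\begin{proof}
Each coordinate of each observation has the form $\int f^T\dd L$ with $f\in L^1\cap L^2$. Let $\mathcal F_N$ be the span of these kernels, with orthonormal basis $(f_i)$. The data are equivalent to the independent variables $\int f_i^T\dd L\sim\mathcal N(\vt\int f_i^Te,1)$. Their Fisher information is
\[
\mathcal I_N=\sum_i\Big(\int f_i^Te\Big)^2=\sup\Big\{\Big(\int f^Te\Big)^2:f\in\mathcal F_N,\ \|f\|_{L^2}\le1\Big\}.
\]
On each sampling interval, and on $(-\infty,0)$, every $f\in\mathcal F_N$ agrees almost everywhere with an element of the finite-dimensional, shift-invariant space $\mathcal E=\{s\mapsto E^T\ee^{-\A^Ts}x:x\in\R^{pm}\}$.

Let $\delta(h)$ be the squared distance in $L^2[0,h]$ from the constant $e$ to $\mathcal E$. The characteristic polynomial of $\A$ is $\det P$, so $(\det P)(-\DD)$ annihilates $\mathcal E$. It does not annihilate $e$, and hence $\delta(h)>0$. Splitting an interval into pieces gives
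\[
\delta(h)\ge\lfloor h/\eta\rfloor\delta(\eta)\ge h\delta(\eta)/(2\eta),\qquad h\ge\eta>0.
\]
On a sampling interval of length $h$, the projection of $e$ onto $\mathcal E$ has squared norm $h-\delta(h)$. On $(-\infty,0)$ the kernels vanish or lie in a fixed finite-dimensional subspace of $L^1\cap L^2$, on which $f\mapsto\int f^Te$ has finite squared norm $c_0$. The Cauchy--Schwarz inequality therefore gives
\[
\mathcal I_N\le c_0+N-\sum_j\delta(h_{N,j}).
\]

Suppose that $\bar h_N\ge2\eta>0$ along a subsequence. By \eqref{eq-mesh}, the sampling intervals longer than $\eta$ then have total length at least $\eta N$. So $\mathcal I_N\le c_0+N(1-\delta(\eta)/2)$. Give $\vt$ the standard normal prior $\gamma$. The posterior is normal with variance $(1+\mathcal I_N)^{-1}$. Thus, with $\zeta$ standard normal,
\[
\int\Pb_\vt\big(N^{1/2}|T_N-\vt|\le1\big)\gamma(\dd\vt)\le\Pb\big(\zeta^2\le(1+\mathcal I_N)/N\big).
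\]
By dominated convergence the left side tends to $\Pb(\zeta^2\le1)$. Along the subsequence, the upper limit of the right side is strictly smaller. This is a contradiction.
\end{proof}

\section{Example: the Gamma process}\label{sec-gamma}
Let $L$ be a Gamma process with scale $b>0$ and shape $a>0$, so that $\vt=(b,a)$ and $\psi_\vt(u)=-a\log(1-\ii bu)$. Assumption \ref{as-family} holds. We suppose that Assumption \ref{as-Q} holds and that $\bar h_N\to0$. Maximum likelihood estimation from unit increments corresponds to
\[
g(x,\vt)=\big((x-ab)/b^2,\ \log(x/b)-\Gamma'(a)/\Gamma(a)\big)^T\,1_{\{x>0\}}.
\]
Because of the logarithm, no $x$-derivative of $g$ is bounded. Although this example is simulated in \cite[Section 7]{BS}, it therefore does not meet the hypotheses of \cite[Theorem 6.5]{BS}. The Gamma laws form a regular exponential family, so Assumption \ref{as-g} with $W=\Id$ and condition a) hold, and Theorem \ref{thm-GMM} applies.

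We now compute $\Sigma^*$. For fixed $a$, the law of $\xi_1$ with scale $b'$ has density $(b/b')^a\exp\{(1/b-1/b')L(1)\}$ with respect to the law with scale $b$. This submodel is differentiable in quadratic mean. Hence the direction $(1,0)$ has the score $(L(1)-ab)/b^2$, whose variance is $a/b^2$.

Suppose that the direction $(0,1)$ had a score $S$. Let
\[
T_n=\sum_{j=1}^n\exp\big\{\ii2^n\big(L(j/n)-L((j-1)/n)\big)\big\}.
\]
Since $\Var_\vt T_n\le n$, equation \eqref{eq-score} would give $|\partial_a\E_\vt T_n|\le(n\E_\vt S^2)^{1/2}$. However,
\[
|\partial_a\E_\vt T_n|=|\log(1-\ii b2^n)|\,|1-\ii b2^n|^{-a/n}\sim n\,2^{-a}\log2,\qquad n\to\infty .
\]
So $V_\vt$ is spanned by $(1,0)$, $\Sigma^*(\vt)=\operatorname{diag}(b^2/a,0)$, and both parts of Theorem \ref{thm-eff} apply. At the value $(b,a)=(2,1)$ used in \cite{BS},
\[
\Sigma=\begin{pmatrix}1/4&1/2\\1/2&\pi^2/6\end{pmatrix}^{-1}\approx\begin{pmatrix}10.20&-3.10\\-3.10&1.55\end{pmatrix},\qquad\Sigma^*=\begin{pmatrix}4&0\\0&0\end{pmatrix}.
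\]
The zero on the diagonal means that the error in the shape parameter is $o_p(N^{-1/2})$.

\appendix
\section{Auxiliary results}\label{app}
\subsection{Auxiliary results for Section \ref{sec-levy}}
\begin{proof}[Proof of Lemma \ref{lem-cont}]
Both $\psi_\vt(u)$ and $\nabla\psi_\vt(u)$ vanish at $u=0$ and are bounded on $K\times\{\|u\|\le2c\}$. The integrals in \eqref{eq-Phi} are therefore bounded on $K\times\mathcal B_c$, and so $d_K$ is bounded. By uniform continuity, for each $\delta>0$ there is a $c_\delta$ such that
\[
|\psi_\vt(u-u')|+|\psi_\vt(u)-\psi_\vt(u')|+\|\nabla\psi_\vt(u)-\nabla\psi_\vt(u')\|\le\delta+c_\delta\|u-u'\|
\]
for $\vt\in K$ and $\|u\|,\|u'\|\le c$. With $u=f(t)$ and $u'=f'(t)$, the integral of the left side is at most $2c\delta+c_\delta\|f-f'\|_{L^1}$. Since $\operatorname{Re}\psi_\vt\le0$ and the exponential function is $1$-Lipschitz on the left half-plane,
\begin{gather*}
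\E_\vt|\ee^{\ii I(f)}-\ee^{\ii I(f')}|^2=2-2\operatorname{Re}\Phi_\vt(f-f')\le2\int|\psi_\vt(f-f')|,\\
|\Phi_\vt(f)-\Phi_\vt(f')|\le\int|\psi_\vt(f)-\psi_\vt(f')| .
\end{gather*}
As $\delta$ is arbitrary, these bounds and the formula for $\nabla\Phi_\vt$ in \eqref{eq-Phi} prove the lemma.
\end{proof}

\subsection{Auxiliary results for Section \ref{sec-GMM}}
The second assertion below is a form of the generalized information equality of GMM theory \cite[Section 5]{NM}.

\begin{lemma}\label{lem-identity}
Let Assumptions \ref{as-family} and \ref{as-g} hold, together with condition a) or b) of Theorem \ref{thm-GMM}. Then $\vt\mapsto\E_\vt[g(L(1),\vt)\ee^{\ii I(w)}]$ is continuous for every $w\in\mathcal W$, and $\E_\vt[g(L(1),\vt)S_v]=G(\vt)v$ for every $\vt\in\Theta$ and $v\in V_\vt$.
\end{lemma}
\begin{proof}
By \eqref{eq-Phi} and L\'evy's continuity theorem, the law of $(L(1),I(w))$ is weakly continuous in $\vt$. Also, \eqref{eq-score} for constant $w$ extends by continuity to
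\begin{equation}\label{eq-const}
\partial_v\E_\vt\ee^{\ii\langle u,L(1)\rangle}=\E_\vt\big[S_v\ee^{\ii\langle u,L(1)\rangle}\big],\qquad u\in\R^m.
\end{equation}
In case b) we have $G(\vt)=\nabla\E_\vt f(L(1))$, and these two facts prove the lemma. From now on assume a). We omit the argument $L(1)$ and write $g_\vt=g(\cdot,\vt)$.

For continuity, let $\vt_j\to\vt$ and $\epsilon>0$. Choose a bounded continuous $f$ with $\E_\vt\|g_\vt-f\|\le\epsilon$. For each $c>0$,
\[
\E_{\vt_j}\|g_{\vt_j}-f\|\le\E_\vt\min(\|g_{\vt_j}-f\|,c)+c\|p_{\vt_j}-p_\vt\|_{L^1}+c^{-1}\E_{\vt_j}\|g_{\vt_j}-f\|^2 .
\]
Condition a) implies $p_{\vt_j}\to p_\vt$ in $L^1$, and the last expectation is bounded by Assumption \ref{as-g} i). Letting $j\to\infty$ and then $c\to\infty$ shows that the upper limit of the left side is at most $\epsilon$. Since $\E_{\vt_j}[f\ee^{\ii I(w)}]\to\E_\vt[f\ee^{\ii I(w)}]$, continuity follows.

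For the identity, note that under a) the left side of \eqref{eq-const} equals $\E_\vt[v^T\dot\ell_\vt\,\ee^{\ii\langle u,L(1)\rangle}]$. Hence $\E_\vt[S_v\mid L(1)]=v^T\dot\ell_\vt$. Put $\vt_t=\vt+tv$. The relation $\E_{\vt_t}g_{\vt_t}=0$ can be written as
\[
-\frac1t\E_\vt g_{\vt_t}=\int g_{\vt_t}\big(p_{\vt_t}^{1/2}+p_\vt^{1/2}\big)\,\frac{p_{\vt_t}^{1/2}-p_\vt^{1/2}}t .
\]
As $t\to0$, the left side tends to $G(\vt)v$ by Assumption \ref{as-g} i) and ii). The fraction on the right tends to $\frac12v^T\dot\ell_\vt p_\vt^{1/2}$ in $L^2$. The factor in front of it is bounded in $L^2$, again by Assumption \ref{as-g} i) and ii). Every sequence $t\to0$ has a subsequence along which this factor converges almost everywhere to $2g_\vt p_\vt^{1/2}$, so it converges weakly in $L^2$ to that limit. The right side therefore tends to $\E_\vt[g_\vt\,v^T\dot\ell_\vt]=\E_\vt[g_\vt S_v]$.
\end{proof}

\end{document}
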